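# The Languages of Stochastically Rounded Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

What can a finite-precision transformer still decide when its rounding errors have mean zero? Floating-point soft attention can overwrite its memory because rounding to nearest discards small summands. Stochastic rounding is a standard remedy for this loss, and it replaces the transitions of a head by Markov kernels. We determine the languages that causally masked transformers without positional embeddings then recognize with bounded error. They are exactly the languages recognizable both with rounding to nearest and with exact summation. Algebraically, they are the languages of wreath products of bounded counters, known to be the regular languages of C-RASP. Each is recognizable with error zero, and the flip-flop is not among them. This holds whether rounding noise is shared between positions or redrawn at each one. Removing overflow adds no regular language, and under shared noise it adds no language at all. Precision becomes a resource that depth and width cannot replace: with $p$ significand bits, brackets can be matched to nesting depth $2^{p+1}$ and no further. The constructions assume free wiring and IEEE signed zeros.

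## 1 Introduction

Nowak, Cotterell, and Boumasmoud (2026) describe an attention head by its query-indexed accumulators and the semigroup that acts on them. For floating-point soft attention this semigroup is aperiodic, and the flip-flop $U_3$ can divide it. Their reset adds $2^{p+1}$ to a small numerator and then subtracts it. Under rounding to nearest, this sends both $0$ and $1$ to $0$.

Under stochastic rounding, the same two additions send $1$ to $0$ with probability $3/4$ and to $4$ with probability $1/4$. The old value survives in the mean. We ask which memory operations remain when every addition behaves this way.

The failure of one reset does not settle the question. A deep transformer might vote among many heads, repair errors in later layers, or use the noise as a source of random bits. Even regularity is unclear. If each position redoes its sum with new random bits, the memory of a head is a probability distribution, which later layers can sample arbitrarily often. If overflow is removed, an accumulator becomes an approximate counter with infinitely many states.

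Our main result is that, as classes of languages,

$$
\text{stochastic rounding}\;=\;\text{rounding to nearest}\;\cap\;\text{exact summation}.
$$

The proof has two parts. We first extend Rabin's regularity theorem to each of the two infinite-state settings above. We then drive the transformer by a random walk on the minimal automaton of its language. In a stationary regime, every finite accumulator is a martingale plus a function of the automaton state. A stationary martingale is constant, so the accumulators that still move do so without rounding. These accumulators supply a cascade of bounded counters for the language.

## 2 Algebraic Preliminaries

The **residuals** of $L\subseteq\Sigma^*$ are the sets $\{y: wy\in L\}$. They are the states of its minimal automaton, whose transitions we write $q\cdot a$. A **component** is a strongly connected component $C$ of this automaton. Its **edges** are the pairs $(q,a)$ with $q,q\cdot a\in C$. It is **closed** if no letter leads out of it.

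**Definition 1.** The **bounded counter** $B_h$ is the transformation monoid on $\{0,\dots,h,\bot\}$ generated by $a\colon j\mapsto j+1$ and $b\colon j\mapsto j-1$. A result out of range becomes $\bot$, and $\bot$ is fixed. The **bounded Dyck language** $D_h$ consists of the words taking $0$ to $0$.

Each element of $B_h$ shifts an interval and sends everything else to $\bot$. We call $B_0$ a **latch**, which **fires** on reaching $\bot$. It is the prime $U_2$ in the notation of Nowak et al.

**Definition 2.** A **counter cascade** is an automaton whose transitions lie in a wreath product $B_{h_1}\wr\dots\wr B_{h_k}$. Thus the letter and the old states of earlier counters select the transformation applied to each counter. We write $\mathbf{Cnt}$ for the class of languages recognized by counter cascades.

Yang et al. (2026, Thms. 14 and 15) show that these are the regular languages definable in C-RASP, and that membership is decidable in time polynomial in the size of the syntactic monoid. Our proofs do not depend on these results.

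**Definition 3.** A **tower** on a component $C$ is a sequence of maps $f_\ell\colon C\to\mathbb R^{k_\ell}$, $1\le\ell\le N$, such that on the edges of $C$ the increment $f_\ell(q\cdot a)-f_\ell(q)$ is a function of $a$ and $f_1(q),\dots,f_{\ell-1}(q)$. It is **faithful** if $(f_1,\dots,f_N)$ is injective.

**Lemma 4.** *If $L$ is regular and every component has a faithful rational-valued tower, then $L\in\mathbf{Cnt}$.*

*Proof sketch.* Counters follow the tower inside a component, and latches record how the component is left. The full proof is in Appendix C. ∎

We also use three standard facts about a Markov kernel on a compact metric space that is **Feller**, meaning that it preserves continuous functions.

1. The time averages of its laws have weak limit points, and these are stationary.
2. A continuous linear functional attains its extrema over the stationary laws at extreme points, called **ergodic** laws.
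3. Under an ergodic law, a measurable function that is almost surely unchanged by a step is almost surely constant.

We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ for total variation distance.

## 3 Stochastic Transformers

A format consists of a precision $p\ge2$, a power of two $\omega\le1$, and a largest finite value $\Omega\ge2^p$ on the grid

$$
G=\{k\,2^j\omega:\ k,j\in\mathbb Z,\ |k|\le2^p,\ j\ge0\}.
$$

Its floats $\mathbb F$ are the nonzero grid points in $[-\Omega,\Omega]$, together with $\pm0$, $\pm\infty$, and NaN. The **stochastic rounding** $\operatorname{SR}(x)$ equals $x$ if $x\in G$. Otherwise it is one of the two grid neighbors of $x$, drawn so that its mean is $x$. For $s\in G$, the difference $\operatorname{SR}(s+c)-s$ never has the sign opposite to $c$. Hence

$$
\mathbb E[\operatorname{SR}(s+c)-s]=c,\qquad \mathbb E\,|\operatorname{SR}(s+c)-s|=|c|. \tag{1}
$$

We adopt the four assumptions of Nowak et al. and add a fifth.

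- **F**: Activations range over finite sets.
- **M**: A position attends to its strict prefix.
- **P**: There are no positional embeddings.
- **E**: Sums are accumulated from left to right.
- **U**: Each addition in these sums is rounded stochastically and independently.

### 3.1 Attention Heads as Markov Kernels

**Registers.** For each head and each possible query, a layer has one denominator and one numerator per value coordinate. We call these scalars **registers**. They start at $0$. A layer input $x$, which determines the queries, keys, and values at its position, adds a weight $w\ge0$ to each denominator and the products $wv$ to its numerators.

We assume that these increments are finite floats. They may themselves be computed with stochastic rounding, provided their joint law depends only on $x$. Let $c(x)$ be their vector of means, and let $K^x$ be the resulting Markov kernel on register vectors.

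A **narrow** register overflows to $\pm\infty$ when its rounded value exceeds $\Omega$ in magnitude, and then stays there. A **wide** register ranges over all of $G$. The registers of a transformer are all narrow or all wide.

**Readout.** A head returns $n/d$ for the current query, rounded into $\mathbb F$ either stochastically or to nearest. If $d=0$, it returns $+0$. Otherwise IEEE conventions apply. In particular, a negative quotient that vanishes gives $-0$, a zero numerator gives $+0$, and $\infty/\infty$ gives NaN.

**Wiring.** The first layer's input is drawn from a distribution that depends on the letter. Each later input is drawn from a distribution that depends on the preceding layer's input and readouts. These distributions are arbitrary, so our upper bounds cover stochastic rounding in projections, normalizations, and feedforward blocks. Our constructions use arbitrary deterministic maps, as in the free-wiring assumption of Nowak et al.

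For comparison, we use two deterministic models. A **nearest** transformer has narrow registers and rounds to nearest, with ties to even. An **exact** transformer sums its floating-point increments without rounding and rounds the quotient to nearest.

### 3.2 The Memory

With deterministic rounding, it does not matter whether a prefix sum is stored or recomputed. Under **U** these are different models.

**Definition 5.** Under **shared noise**, each addition is performed once and reused by all later positions. Under **fresh noise**, each position recomputes its sums from the stored keys and values with new random bits.

In both cases we describe layer $\ell$ by a probability measure $m_\ell$ on register vectors. The layer computes its readouts from a sample of $m_\ell$. On input $x$, fresh noise replaces $m_\ell$ by $m_\ell K^x$. Under shared noise, $m_\ell$ is a point mass and is replaced by the point mass at a sample of $m_\ell K^x$.

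The **memory** is $m=(m_1,\dots,m_N)$. Since layer inputs are random, it is random in both regimes. Each letter $a$ induces a Markov kernel $P_a$ on memories.

**Lemma 6 (Compactification).** *The register vectors of layer $\ell$ embed in a countable compact metric space $Z_\ell$ with the following properties. A point consists of register values in $G\cup\{\pm\infty\}$ and a tag. Each $K^x$ extends to a Feller kernel that updates finite registers as before and fixes the infinite registers and the tag. The law of the readouts extends continuously. The same holds for exact transformers after a linear change of registers, with $G$ replaced by $\eta\mathbb Z$ for some rational $\eta>0$.*

*Proof sketch.* Large registers rarely move, so they can be frozen at infinity. The tag records the limiting readout of a quotient whose two entries both diverge. The full proof is in Appendix A. ∎

From now on the $m_\ell$ are measures on $Z_\ell$. The memory space is then compact, and each $P_a$ is Feller. For a real vector $v$, we write $z+v$ for the result of adding $v$ to the finite registers of $z$ and changing nothing else.

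## 4 From Heads to Language Acceptors

The transformer outputs its decision at an end marker appended to the word.

**Definition 7.** It **recognizes $L$ with bounded error** if, for some $\gamma>0$, its decision is correct with probability at least $\frac12+\gamma$ on every word.

Let $\mu_w$ be the law of the memory after $w$. Let $\alpha_y(m)$ be the probability of acceptance when the suffix $y$ is read from memory $m$. This is continuous in $m$. For $\nu$ in the weak closure of the laws $\mu_w$, put

$$
R(\nu)=\Big\{y:\int\alpha_y\,d\nu>\tfrac12\Big\}.
$$

Then $R(\mu_w)$ is the residual of $w$. All these integrals remain at distance at least $\gamma$ from $\frac12$, so

$$
R(\nu)\ne R(\nu')\quad\Longrightarrow\quad\|\nu-\nu'\|\ge2\gamma. \tag{2}
$$

### 4.1 Regularity

A finite probabilistic automaton with bounded error recognizes a regular language (Rabin 1963). This covers narrow registers with shared noise. The next two lemmas concern infinite memory spaces and are proved in Appendix B.

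**Lemma 8.** *With narrow registers and fresh noise, every language recognized with bounded error is regular.*

*Proof sketch.* A nonregular language yields a run from time $-\infty$ through infinitely many residuals. A bounded register can absorb only a bounded amount of variance, so this run is free of rounding in the remote past. Only finitely many maps then act on the memory, which contradicts (2). ∎

**Lemma 9.** *With wide registers and shared noise, every language recognized with bounded error is regular.*

*Proof sketch.* Along an infinite word with distinct residuals, take a limit law that maximizes the expected number of infinite registers. Its finite registers cannot escape to infinity, so their laws nearly repeat. Two actual prefixes then violate (2). ∎

### 4.2 Stationary Memory

Let $C$ be a finite component with at least two states. The **walk on $C$** moves from $q$ along a uniformly chosen edge $(q,a)$. It has a unique stationary law $\lambda$, which is positive everywhere.

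**Lemma 10 (Stationary unbiased sums are exact).** *Let $(q,a,q')$ be a step of the walk, and let $S,S'$ be real random variables with $a$ independent of $S$ given $q$. Suppose that $(q,S)$ and $(q',S')$ have the same law, that $\mathbb E|S'-S|<\infty$, and that*

$$
\mathbb E[S'-S\mid q,S,a]=g(q,a).
$$

*Then there is $f\colon C\to\mathbb R$ such that $S'-S=f(q')-f(q)$ almost surely and $g(q,a)=f(q\cdot a)-f(q)$ on every edge.*

*Proof.* The state $q$ has law $\lambda$. Let $M$ be the transition matrix of the walk. Put $\bar g(q)=\mathbb E[g(q,a)\mid q]$ and $\delta=\sum_q\lambda(q)\bar g(q)$. By irreducibility, the range of $M-I$ consists of the functions of $\lambda$-mean zero. Choose $f$ with $(M-I)f=\bar g-\delta$.

The variables $Y=S-f(q)$ and $Y'=S'-f(q')$ have the same law. Their difference is integrable, and $\mathbb E[Y'-Y\mid q,S]=\delta$. For every Lipschitz function $\varphi$,

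$$
\mathbb E[\varphi(Y')-\varphi(Y)]=0.
$$

Indeed, this holds for the bounded truncations of $\varphi$, and their differences are dominated by a multiple of $|Y'-Y|$.

Taking $\varphi(y)=y$ gives $\delta=0$. Now take $\varphi(y)=\sqrt{1+y^2}$. The variable

$$
\varphi(Y')-\varphi(Y)-\varphi'(Y)(Y'-Y)
$$

has mean zero. By strict convexity it is nonnegative and vanishes only when $Y'=Y$. Hence $Y'=Y$ almost surely. Conditioning on $(q,a)$ gives the formula for $g$. ∎

Feeding the letters of the walk to a transformer makes $(q,m)$ a Feller chain on a compact space.

**Proposition 11.** *For every ergodic law $\pi$ of this chain, there is a tower $f_1,\dots,f_N$ with coordinates in $G$ such that each $m_\ell$ is $\pi$-almost surely a function of $f_\ell(q)$.*

*Proof.* We construct $f_\ell$ by induction. The memories below layer $\ell$ are functions of $f_1(q),\dots,f_{\ell-1}(q)$. Given $(q,m)$ and $a$, the input of layer $\ell$ therefore has a law $\kappa_{q,a}$ that depends only on those values and $a$. Define

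$$
\theta(r,z)=\mathbb E_\pi\big[\mathbf 1_{q=r}\,m_\ell(z)\big],\qquad (r,z)\in C\times Z_\ell.
$$

In both noise regimes, the conditional mean of the next $m_\ell$ on input $x$ is $m_\ell K^x$. So $\theta$ is stationary for the chain that draws a letter $a$ of the walk, then $x\sim\kappa_{q,a}$, and then $z'\sim K^x(z)$.

Fix a register $i$. If it is $\theta$-almost surely infinite, set $f_{\ell,i}=0$. Otherwise, condition on its being finite. Infinite registers stay infinite, so stationarity forces overflow to have probability zero, and the conditioned law is stationary. By (1), Lemma 10 applies with

$$
g(q,a)=\sum_x\kappa_{q,a}(x)\,c_i(x).
$$

Let $f_{\ell,i}$ be the resulting function. Its increments $g(q,a)$ have the dependence required of a tower. Add a constant so that $f_{\ell,i}(q)=z_i$ at one atom $(q,z)$ of the conditioned law. Following paths from this atom shows that every value of $f_{\ell,i}$ is a register value, and so lies in $G$.

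From any atom $(q,z)$ of $\theta$, the next point is now surely $z+f_\ell(q')-f_\ell(q)$. Since $Z_\ell$ is countable, $m_\ell$ is almost surely carried by points $z$ for which $(q,z)$ is such an atom. The translate of $m_\ell$ by $-f_\ell(q)$ is therefore unchanged by a step. By ergodicity it is almost surely constant. ∎

### 4.3 Expressivity Consequences

**Proposition 12 (Extraction).** *Suppose a stochastic transformer, with either register type and either noise regime, recognizes a regular language with bounded error. Then every component has a faithful tower with coordinates in $G$. For an exact transformer, every component has a faithful rational-valued tower.*

*Proof.* Let $r\ne r'$ lie in a component $C$. After exchanging them if necessary, some word $y$ is accepted from $r$ and rejected from $r'$. Consider the continuous linear functional

$$
J(\pi)=\int\alpha_y(m)\left(\frac{\mathbf 1_{q=r}}{\lambda(r)}-\frac{\mathbf 1_{q=r'}}{\lambda(r')}\right)d\pi.
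$$

Read a word leading into $C$ and then run the walk. Its letters are independent of the transformer's randomness. At every time, the conditional mean of $\alpha_y(m)$ is thus at least $\frac12+\gamma$ given $q=r$, and at most $\frac12-\gamma$ given $q=r'$.

A limit of the time averages is a stationary law with $J\ge2\gamma$. Hence some ergodic law has $J\ge2\gamma$. Its tower from Proposition 11 separates $r$ from $r'$, since otherwise the memory would be the same at both states and $J$ would vanish.

Join the towers for all pairs level by level. The result is a faithful tower. For exact transformers, the proofs of both propositions apply with $\eta\mathbb Z$ in place of $G$, because exact addition also satisfies (1). ∎

## 5 Expressivity of Stochastic Transformers

### 5.1 Available Memory Operations

**Lemma 13.** *A cascade of counters of heights at most $2^p$ can be simulated without error by a transformer of precision $p$. The same transformer works with nearest, exact, and all four forms of stochastic summation.*

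*Proof.* Set all scores to zero. Every weight is then $1$, and every denominator is at least $1$, possibly infinite, after the first position. We use two kinds of head.

A *latch head* receives value $-1$ where a chosen condition on the layer input holds, and $0$ elsewhere. Its readout is $+0$ until the condition has held. Afterwards its numerator is negative and its readout is never $+0$. With the condition always true, this head identifies the first position.

A *comparison head* follows an integer $j$ whose initial value is known and whose changes are determined by the layer input. It receives the new value of $j$ at the first position and the change in $j$ at later positions. Any value outside $[-2^p,2^p]$ is replaced by $0$. As long as $j$ and its changes lie in that interval, all additions to the numerator are exact. The sign bit of the readout then tells whether $j<0$. At the first position the answer is already known.

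Suppose the lower layers supply the letter and the old states of the earlier counters. These determine the element of $B_h$ applied to the next counter, and hence its shift. Comparison heads for $j-1,\dots,j-h$ recover its state $j$ until it reaches $\bot$. A latch head in the following layer records the step at which this happens, after which the comparisons are ignored. At the end marker, the full state of the cascade is available. ∎

**Theorem 14.** *Fix either noise regime. For a language $L$, the following are equivalent, where the format may depend on $L$.*

1. *A stochastic transformer with narrow registers recognizes $L$ with bounded error.*
2. *Such a transformer recognizes $L$ with error zero.*
3. *Both a nearest transformer and an exact transformer recognize $L$.*
4. *$L\in\mathbf{Cnt}$.*

*Proof.* By Lemma 13, statement 4 implies the other three. Statement 2 implies statement 1. Under statement 1, $L$ is regular by Rabin's theorem or Lemma 8. Under statement 3, it is regular because a nearest transformer is a finite automaton. In both cases, Proposition 12 and Lemma 4 give statement 4. ∎

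The restriction to $\mathbf{Cnt}$ persists when registers cannot overflow.

**Theorem 15.** *With wide registers and shared noise, the languages recognized with bounded error are exactly $\mathbf{Cnt}$. With wide registers and fresh noise, the regular languages so recognized are exactly $\mathbf{Cnt}$.*

*Proof.* Lemma 13 gives the constructions. Proposition 12 and Lemma 4 bound the regular languages, and Lemma 9 gives regularity under shared noise. ∎

**Theorem 16.** *Fix a format of precision $p$, either register type, and either noise regime. A stochastic transformer of some depth and width recognizes $D_h$ with bounded error if and only if $h\le2^{p+1}$.*

*Proof.* Suppose $D_h$ is recognized and $h\ge3$. By Proposition 12, the component $\{0,\dots,h\}$ has a faithful tower with coordinates in $G$. Take a nonconstant coordinate at the lowest possible level. Its increments depend only on the letter, so its values form a progression $s,s+\delta,\dots,s+h\delta$ in $G$ with $\delta\ne0$.

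Scale by a power of two so that $s$ and $\delta$ are integers and are not both even. Of any two consecutive terms, at least one is odd. Thus two odd terms have indices at least $h-2$ apart. An odd integer of the form $k2^j$, with $|k|\le2^p$ and $j\in\mathbb Z$, has magnitude at most $2^p-1$. Hence $h-2\le2(2^p-1)$.

Conversely, let $h\le2^{p+1}$ and $u=\lfloor h/2\rfloor$. While the nesting depth $j$ lies in $[0,h]$, comparison heads for $j-u$ and $u-j$ compare it with $u$. Together with the letter, this determines the changes in $\min(j,u)$ and $\max(j-u,0)$. Both quantities lie in $[0,2^p]$, so comparison heads in the next layer recover them, and hence $j$. A latch head records the first step out of range. ∎

For the significand of bfloat16, where $p=8$, the threshold is $512$.

**Corollary 17.** *No stochastic transformer recognizes with bounded error a regular language that has a closed component with at least two states. This excludes $\{a,b\}^*a$ and the flip-flop language $\{a,b,e\}^*ae^*$, whose syntactic semigroups are $U_1$ and $U_3$. On uniformly random words, the accuracy of any stochastic transformer on the flip-flop language, averaged over lengths $1,\dots,T$, tends to $\frac12$.*

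*Proof.* On a closed component, suppose a function increases by $\delta_a$ along every edge labeled $a$. Iterating $a$ in a finite set forces $\delta_a=0$. By induction on levels, every tower is constant, so Proposition 12 gives the first claim.

For the flip-flop, the walk reads uniform letters and $\lambda$ is uniform on two states. Under every ergodic law, the memory is constant by Proposition 11, so the accuracy is $\frac12$. Accuracy is a continuous linear functional. It therefore equals $\frac12$ under every stationary law, including all limits of time averages. ∎

Both classes in the intersection of Theorem 14 are strictly larger than $\mathbf{Cnt}$. To see this, give the letters $a,b$ values $+1,-1$ and weight $1$, and accept when the numerator is nonnegative. Exact summation gives a nonregular majority language. Rounding to nearest clamps the numerator to $[-2^p,2^p]$, which gives a nontrivial language with a single closed component.

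| Summation | Registers | Noise | Languages |
|---|---|---|---|
| nearest | narrow | none | star-free (Nowak et al. 2026) |
| exact | unbounded | none | C-RASP (Yang, Cadilhac, and Chiang 2025) |
| stochastic | narrow | shared or fresh | $\mathbf{Cnt}$ |
| stochastic | wide | shared | $\mathbf{Cnt}$ |
| stochastic | wide | fresh | $\mathbf{Cnt}$, among regular languages |

*Table 1: Languages by summation rule. The first two rows follow the conventions of the cited papers.*

### 5.2 The Importance of Boundary Conventions

**Saturation.** Clamping overflow to $\pm\Omega$ is a biased operation, and it restores resets. With values $\pm\Omega$ and weight $1$, a numerator moves deterministically on $\{-\Omega,0,\Omega\}$. Its sign defines a language excluded by Corollary 17. Theorem 14 therefore does not extend to saturating arithmetic.

**Unsigned zero.** Suppose registers are wide and the wiring does not distinguish $+0$ from $-0$. Then every regular language recognized with bounded error is $\mathcal R$-trivial, which is the bound Nowak et al. obtain for sharp attention.

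Indeed, consider a denominator that is finite with positive probability in Proposition 11. Its tower coordinate is nondecreasing along edges, hence constant. Its weights therefore vanish on the walk, and the coordinates of its numerators are constant too. The only registers that vary with $q$ are finite numerators over infinite denominators, and these read as zero forever. Thus $J=0$ under every ergodic law. By the proof of Proposition 12, every component is a singleton, so the minimal automaton is partially ordered.

## 6 Related Work

The question and the accumulator model come from Nowak et al. (2026). Li et al. (2024) earlier used the monotonicity of rounded addition to bound constant-precision transformers, and Li and Cotterell (2025) obtained an $\mathcal R$-trivial characterization under different numerical semantics. All three treat deterministic arithmetic.

The closest work on the language side concerns C-RASP (Yang and Chiang 2024). Yang, Cadilhac, and Chiang (2025) identify it with transformers that do not round inside attention. Huang et al. (2025) connect it to length generalization and show that it excludes the flip-flop. Yang et al. (2026) characterize its regular languages. Our towers are an automaton form of their bounded relational morphisms into $\mathbb Z$. Lemma 4 and the exact case of Proposition 12 are theirs in substance, and we include proofs to keep a single model throughout. Our contributions are the bounds for stochastic rounding, the two regularity lemmas, and the precision threshold.

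The martingale structure of stochastic rounding errors is standard in numerical analysis (Connolly, Higham, and Mary 2021; Croci et al. 2022). Chatelain and de Oliveira Castro (2026) study its effect on inference in a small GPT-2. A wide register with positive increments is a variant of the counter of Morris (1978).

Lemma 10 uses the martingale–coboundary decomposition of Gordin (1969), and is related to the principle that tight cocycles are coboundaries (Schmidt 1977). Inequality (2) is Rabin's (1963) separation argument. Finite chains started at time $-\infty$ were studied by Blackwell (1945).

## 7 Discussion

The rewritable memory of floating-point attention depends on bias in its arithmetic. Once additions are unbiased, the bounded counter takes the place of the flip-flop as the basic component. The resulting class is the one that Yang et al. (2026) find to predict length generalization on regular languages. Our theorems characterize that class through arithmetic, and make no claim about training.

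The results concern correctness at all lengths. A reset with a very large summand fails only rarely, and our compactness arguments give no bound on the length at which errors appear. We also assume exactly unbiased rounding, which implementations with few random bits only approximate. One case remains open: we do not know whether wide registers with fresh noise can recognize a nonregular language.

## Appendix A: Compactification of the Head State

*Proof of Lemma 6.* For narrow registers, the set of register vectors is finite and no tag is needed.

For exact summation, the rounded quotient is determined by the signs of $d$ and of $n-\beta d$, where $\beta$ ranges over zero and the finitely many rounding boundaries. Use these linear forms as registers. Their increments lie in a common group $\eta\mathbb Z$. Translations and signs extend continuously to $\eta\mathbb Z\cup\{\pm\infty\}$, so again no tag is needed.

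For wide registers, give $\bar G=G\cup\{\pm\infty\}$ the order topology. Its finite points are isolated. Let $\rho(n,d)$ be the law of the readout. It extends continuously to pairs with exactly one infinite entry:

- $\rho(n,\infty)$ is the point mass at $-0$ if $n<0$, and at $+0$ otherwise.
- $\rho(\pm\infty,d)$ is the point mass at $\pm\infty$ if $d>0$, and at $+0$ if $d=0$.

A compact subset of $\mathbb R\setminus\{0\}$ contains only finitely many ratios of grid points. The closure $\Lambda$ of the image of $\rho$ is therefore countable and compact.

A point of $Z_\ell$ assigns a value in $\bar G$ to each register, nonnegative for denominators, and a law in $\Lambda$ to each numerator. We require this law to be $\rho(n,d)$ unless both $n$ and $d$ are infinite. The unconstrained laws form the tag. By continuity of $\rho$, these conditions define a closed subset of a countable compact product. Readouts are sampled from the assigned laws, so they depend continuously on the point. Extend $K^x$ as in the statement.

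It remains to prove the Feller property. Every other grid point is at distance at least $2^{-p}|s|$ from $s\in G$. By (1), for $s\neq0$ and $|c|\le\Omega$,

$$
\Pr[\operatorname{SR}(s+c)\ne s]\le 2^p\,\Omega/|s|. \tag{3}
$$

Let $z^k\to z$. For large $k$, the registers finite in $z$ have the same values in $z^k$. Couple the two steps by using the same increments, and the same roundings in those registers. By (3), the other registers of $z^k$ stay fixed with probability tending to $1$. On that event, for each of the finitely many outcomes from $z$, the successors of $z^k$ converge to the successor of $z$. Hence $K^x$ is Feller. ∎

**Lemma 18 (Coupling).** *Assume wide registers and shared noise. Let $z^k\to z$ in $Z=\prod_\ell Z_\ell$, and fix a word. The runs from $z^k$ and $z$ can be coupled so that, with probability tending to $1$, the registers finite in $z$ agree throughout and the other registers never move.*

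*Proof.* Readout laws are continuous. For one letter, we can therefore couple all layer inputs to agree with probability tending to $1$, and then apply the preceding coupling in every layer. There are finitely many outcomes, and the successors converge for each. Induction on the length of the word completes the proof. ∎

## Appendix B: Regularity

### B.1 Narrow Registers with Fresh Noise

Here each $Z_\ell$ is finite. Call a step from memory $m$ on letter $a$ **calm in layer $\ell$** if there is a real vector $v$ such that $K^x(z)$ is the point mass at $z+v$ for all $z\in\operatorname{supp}m_\ell$ and all inputs $x$ that the layer receives with positive probability. The step then translates $m_\ell$ by $v$. Call a step **calm** if it is calm in every layer.

The possible layer inputs depend only on $a$ and the supports of $m_1,\dots,m_N$. So does calmness, and the vectors $v$ can be chosen to depend only on these data.

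**Lemma 19.** *Let $(m(t))_{t\le T}$ be a Markov process with kernels $P_{a_t}$ along a fixed left-infinite word. Almost surely, all sufficiently early steps are calm.*

*Proof.* We prove the statement by downward induction on $\ell$, under the additional hypothesis that the memories below layer $\ell$ are nonrandom and that every step is calm in those layers. The case $\ell=N+1$ is immediate, and $\ell=1$ is the lemma.

A calm step only rearranges the probabilities in a layer's memory. The lower memories thus take finitely many values. Given $m(t)$, the input of layer $\ell$ has a nonrandom law $\kappa_t$ from a finite set. Put

$$
K_t=\sum_x\kappa_t(x)K^x,\qquad v_t=\sum_x\kappa_t(x)c(x),\qquad \theta_t=\mathbb E\,m_\ell(t).
$$

Then $\theta_{t+1}=\theta_tK_t$.

For a finite register $i$ of a point $z$, let $\hat S$ be its next value under $K_t$, after rounding and before the overflow test. Call $z$ **noisy in $i$ at time $t$** if

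$$
\operatorname{Var}\hat S+\Pr[|\hat S|>\Omega]>0.
$$

There are finitely many points and kernels, so every positive value of this expression is at least some $\varepsilon>0$. If $z$ is noisy in no register, it moves surely to $z+v_t$.

*Step 1: the total probability of noise is finite.* Fix $i$. Choose $A$ such that $A-(s-s')^2\ge1$ for all finite register values and all possible values of $\hat S$. Let $\phi(s,s')=A-(s-s')^2$ if both arguments are finite, and $0$ otherwise. Define

$$
\Phi_t=\sum_{z,z'}\theta_t(z)\theta_t(z')\,\phi(z_i,z'_i)\in[0,A].
$$

Move two points with finite values $s,s'$ independently under $K_t$. Their mean increments agree, so

$$
\mathbb E(\hat S-\hat S')^2=(s-s')^2+\operatorname{Var}\hat S+\operatorname{Var}\hat S'.
$$

An overflow replaces $A-(\hat S-\hat S')^2\ge1$ by $0$. The expected value of $\phi$ therefore drops by at least $\operatorname{Var}\hat S+\Pr[|\hat S|>\Omega]$. Consequently,

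$$
\Phi_t-\Phi_{t+1}\ \ge\ \varepsilon\;\theta_t(z_i\text{ finite})\;\theta_t(\text{noisy in }i\text{ at }t).
$$

The probability $\theta_t(z_i\text{ finite})$ is nonincreasing in $t$. It is either always zero or bounded away from zero for all sufficiently early $t$. In both cases, $\sum_t\theta_t(\text{noisy in }i\text{ at }t)<\infty$.

*Step 2: noise is absent before a fixed time.* Let $z(t)$ be a chain with marginals $\theta_t$ and kernels $K_t$. By Borel–Cantelli, it is almost surely noisy only finitely often.

Define a **thread** to be a sequence of extended real vectors with $\zeta(t+1)=\zeta(t)+v_t$ which, at all sufficiently early times, lies in $Z_\ell$ and is not noisy. Translations are injective, so distinct threads differ at every time. There are thus at most $|Z_\ell|$ threads. Choose $T'\le T$ such that all threads lie in $Z_\ell$ and are not noisy before $T'$.

Almost surely, $z(t)$ agrees with a thread at all sufficiently early times. Its moves are then deterministic, so it agrees with that thread until $T'$. For $t\le T'$, the law $\theta_t$ is therefore carried by the threads, and almost surely so is $m_\ell(t)$. If $K_t(z)$ is a point mass, then $K^x(z)$ is the same point mass for every $x\in\operatorname{supp}\kappa_t$. Hence every step before $T'$ is calm in layer $\ell$.

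*Step 3: conditioning.* The vector $W$ of masses that $m_\ell(t)$ gives to the threads is the same for all $t\le T'$. It is thus measurable with respect to the past at each such time. For almost every value of $W$, the conditioned process on $(-\infty,T']$ is Markov with the same kernels. In this process, layer $\ell$ is also nonrandom and calm. Apply the induction hypothesis and integrate over $W$. ∎

*Proof of Lemma 8.* Suppose $L$ is not regular. For every $k$, some words $w,w'$ have distinct residuals that agree on all words shorter than $k$. Let $y$ be a shortest word distinguishing them. If $y=uy'$, then the residuals of $wu$ and $w'u$ differ on $y'$ and on no shorter word.

Let $k\to\infty$. Pass to a diagonal subsequence along which, for each fixed length $|y'|$, the suffix $y'$ stabilizes and the laws $\mu_{wu},\mu_{w'u}$ converge. We obtain letters $(a_t)_{t<0}$ and laws $(\nu_t,\nu'_t)_{t\le0}$. By the Feller property,

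$$
\nu_{t+1}=\nu_tP_{a_t},\qquad \nu'_{t+1}=\nu'_tP_{a_t}.
$$

The gap $\gamma$ persists in the limit, so a shortest word distinguishing $R(\nu_t)$ from $R(\nu'_t)$ has length exactly $|t|$. These pairs of languages are all different. One of the two sequences, say $R(\nu_t)$, therefore takes infinitely many values.

By Kolmogorov's extension theorem, there is a Markov process $m(t)$ with marginals $\nu_t$ and kernels $P_{a_t}$. By Lemma 19, there is a time $T$ such that all steps before $T$ are calm with probability greater than $1-\gamma$.

Let $\Gamma$ be the set of maps on memories that push each $m_\ell$ forward along a map $Z_\ell\to Z_\ell$ chosen as a function of the supports of $m_1,\dots,m_N$. This set is finite. It is closed under composition, because the old supports determine the new ones. For each letter, one element of $\Gamma$ performs all calm steps on that letter. Hence, for $s<t\le T$, some $g\in\Gamma$ satisfies

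$$
\|\nu_t-g_*\nu_s\|<\gamma.
$$

Given $|\Gamma|+1$ times at most $T$, choose $s$ before all of them. Two of the times share the same $g$, so their laws are less than $2\gamma$ apart. By (2), they have the same value of $R$. Thus $R(\nu_t)$ takes at most $|\Gamma|$ values for $t\le T$. Only finitely many later times remain, which is a contradiction. ∎

### B.2 Wide Registers with Shared Noise

*Proof of Lemma 9.* Identify memories with points of $Z=\prod_\ell Z_\ell$, and suppose $L$ is not regular. The length-lexicographically least representatives of its residuals form an infinite prefix-closed set. By König's lemma, some infinite word $a_1a_2\cdots$ has prefixes with pairwise distinct residuals. Write $\mu_t$ for the law after $t$ letters. By (2), these laws are pairwise at least $2\gamma$ apart.

Let $X$ be the closure of the pairs $(\mu_t,\ a_{t+1}a_{t+2}\cdots)$ in the product of the weak topology and the topology on infinite words. It is compact and is preserved by $(\nu,b\beta)\mapsto(\nu P_b,\beta)$. The function

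$$
H(\nu)=\sum_i\nu(|z_i|=\infty),
$$

where $i$ ranges over all registers, is upper semicontinuous. Choose $(\nu,\beta)\in X$ maximizing it. Let $\nu_j$ be the law reached from $\nu$ after $j$ letters of $\beta$. Wide registers never overflow, so $\nu_j(|z_i|=\infty)$ does not depend on $j$.

We claim that, for every $i$,

$$
\lim_{B\to\infty}\ \sup_j\ \nu_j(B<|z_i|<\infty)=0. \tag{4}
$$

Otherwise there are $\delta>0$ and indices $j_k$ with $\nu_{j_k}(k<|z_i|<\infty)\ge\delta$. Take a subsequential limit in $X$, with first entry $\nu_*$. The portmanteau theorem, applied to the closed sets $\{|z_i|\ge B\}$, gives

$$
\nu_*(|z_i|=\infty)\ge\nu(|z_i|=\infty)+\delta.
$$

No other term of $H$ decreases in the limit. This contradicts maximality and proves (4).

Put $\varepsilon=\gamma/4$. Since $Z$ is countable, some finite set $E$ of atoms has $\nu(E)>1-\varepsilon$. For $z\in E$, let $\sigma_{z,j}$ be the law of the finite registers after $j$ letters of $\beta$, starting from $z$. Because $\nu(z)>0$, (4) makes this family tight. A tight family of laws on a countable discrete set is totally bounded in total variation. We can thus choose $j<j'$ with

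$$
\|\sigma_{z,j}-\sigma_{z,j'}\|\le\varepsilon\qquad\text{for all }z\in E.
$$

By Lemma 18, each $z\in E$ has an open neighborhood $V_z$ on which the coupling for the first $j'$ letters of $\beta$ succeeds with probability at least $1-\varepsilon$. Consider a point of $V_z$ with all registers finite. On the coupling event, its registers either follow the finite registers of the run from $z$ or keep their initial values. Its laws after $j$ and $j'$ letters are therefore within $3\varepsilon$.

The set $V=\bigcup_{z\in E}V_z$ is open, and $\nu(V)>1-\varepsilon$. By the definition of $X$, there is a time $t$ such that $\mu_t(V)>1-\varepsilon$ and $a_{t+1}\cdots a_{t+j'}$ is a prefix of $\beta$. Under $\mu_t$ all registers are finite. Hence

$$
\|\mu_{t+j}-\mu_{t+j'}\|\le4\varepsilon<2\gamma,
$$

a contradiction. ∎

## Appendix C: From Towers to Cascades

*Proof of Lemma 4.* Scale and shift the coordinates of all towers to be nonnegative integers. For each component $C$ and each state $e\in C$, form a block containing, in this order:

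1. one bounded counter for each tower coordinate, ordered by level and initialized to its value at $e$;
2. an exit latch;
3. one latch for each pair $(q,a)$ with $q\in C$ and $q\cdot a\notin C$.

Arrange the blocks in a topological order of the components. Call the block for $e$ *started* if $e$ is the initial state, or if a latch $(q,a)$ with $q\cdot a=e$ has fired in an earlier block. A block that has not started acts as the identity.

In a started block, each counter adds the increment that the tower prescribes for the letter and the lower-level counters. It adds zero if none is prescribed. The exit latch fires when the counters encode a state $q$ and the letter $a$ leads out of $C$. The latch $(q,a)$ fires under the same condition, provided the exit latch has not fired at an earlier step. Every choice depends only on the letter and the old states of earlier factors, so this is a counter cascade.

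By induction on the word, the started blocks are exactly those of the states through which the run entered its components. All but the last have fired their exit latch and exactly one further latch, which names the transition taken. The last has fired none, and its counters hold the tower values of the current state. Since the tower is faithful, the cascade determines that state and hence membership in $L$. ∎
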